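# A Short Proof of the Bernstein-type Inequality Under $C$-mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan proved a Bernstein-type inequality for geometrically $C$-mixing random fields which improves the logarithmic factor of Hang and Steinwart (2017). We give a self-contained proof of about half a page. It rests on a single-site estimate in which the mixing error is added to the variance and both are handled by one application of $1+u\le e^u$. The proof needs no slicing of the sample, no estimate of block sizes and no sub-Gamma bound. It applies to samples of any shape, and it covers geometric decay, algebraic decay and time-reversed processes at once. We also show that the logarithmic factor, which the original proof treats as an integer, must in general be rounded up. With this reading, the constant in the exponent is optimal.

## 1 Introduction

### 1.1 Literature Review

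The $C$-mixing condition of Maume-Deschamps (2006) controls the covariance between a regular function of one observation and an integrable function of distant observations. It holds for many dynamical systems which are not strongly mixing. For stationary sequences with mixing rate of order $\exp(-br^\gamma)$, Hang and Steinwart (2017) proved a Bernstein-type inequality with effective sample size of order $N/(\log N)^{2/\gamma}$. Blanchard and Zadorozhnyi (2019) reached $N/(\log N)^{1/\gamma}$ for Banach-valued sequences, with other constants and other assumptions on the semi-norm.

Our subject is Theorem 1 of Yuan (n.d.), which also appears, with the sampling scheme written out, as Theorem 5 of Yuan and Spindler (2022). The sample is a box of $N$ sites in $\mathbb N^d$. It has $d'$ long directions, and its cross-section in the other directions has $m$ sites. In the notation of Sections 2 and 3, the result says that if $\omega>1$ and $(N/m)^{\omega-1}A/(A+B)\ge 2^{d'-1}$, then

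$$
\mathbb P\left\{\left|\frac1N\sum_i h(Z_i)\right|\ge t\right\}\le 8m\exp\left(-\frac{Nt^2}{2mL^{d'}(\sigma^2+tA)}\right),\qquad L=\left(\frac\omega b\log_\nu N\right)^{1/\gamma}. \tag{1}
$$

All of these works split the sample into residue classes. For variables with a finite range of dependence, this idea is due to Hoeffding (1963), and Janson (2004) extended it to dependency graphs. Pelekis, Ramon, and Wang (2015) recombined the classes by a Hölder-type inequality, as we shall do. Abélès, Clerico, and Neu (2024) gave a related Hoeffding-type bound for mixing processes on graphs, which does not involve the variance.

### 1.2 Challenges and Contributions

The only proof of (1) known to us is the original one. It cuts the box into slices, cuts each slice into blocks, and normalizes every block by its size. It then bounds the Laplace transform of a block by a sub-Gamma factor times an accumulated mixing error. Controlling these two factors takes a lower and an upper estimate of the block size.

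We avoid separating the two factors. The Taylor remainder of $e^{\lambda h}$ and the $C$-norm of $e^{\lambda h}$ carry the same multiplier $e^{\lambda A}$, so they can be added at a single site. At the classical value $\lambda=t/(\sigma^2+tA)$, this multiplier then cancels. Every site costs the same amount, and the sizes of the classes become irrelevant. The residue classes and the recursive use of the covariance inequality are kept from Hang and Steinwart and from Yuan. Our contribution is the single-site estimate (7) and the shorter argument it allows.

Two points in the statement of (1) need care. First, the original proof uses the logarithmic factor as a spacing between lattice points, and hence as an integer. We read it as $\lceil L\rceil$. Second, $m$ is absent from the display in Yuan's Theorem 1, although it occurs in the proof and in Yuan and Spindler's statement. Proposition 2 shows that the inequality is false in general if either the rounding or the $m$ in the exponent is omitted. The $m$ in front of the exponential is not needed.

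Section 2 recalls the definition. Section 3 states the results and compares the proofs, and Section 4 concludes. All proofs are in the Supplementary.

## 2 $C$-mixing

Let $(Z_i)_{i\in\mathbb N^d}$ be a process on $(\Omega,\mathcal A,\mathbb P)$ with values in a measurable space $Z$. It need not be stationary. Let $C(Z)$ be a vector space of bounded measurable real functions on $Z$ with a semi-norm $\|\cdot\|$, and put $\|g\|_C=\|g\|_\infty+\|g\|$. For a finite nonempty $U\subset\mathbb N^d$, write $\sigma(U)=\sigma(Z_u:u\in U)$ and $\rho(U,i)=\min_{u\in U}\|u-i\|_\infty$.

**Definition 1** Let $C(r)$ be non-negative and non-increasing. The process is *$C$-mixing with rate $C(\cdot)$* if

$$
|\mathrm{Cov}(f,g(Z_i))|\le C(\rho(U,i))\,\|f\|_{L^1(\mathbb P)}\,\|g\|_C \tag{2}
$$

for all such $U$, all $i\in\mathbb N^d$, all $f\in L^1(\sigma(U),\mathbb P)$ and all $g\in C(Z)$. The rate is *geometric of order $(\nu,b,\gamma)$* if $C(r)=\nu^{-br^\gamma}$, and *algebraic of order $(b,\gamma)$* if $C(r)=br^{-\gamma}$. Here $\nu>1$ and $b,\gamma>0$.

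When $d=1$, one may require (2) only for $U$ lying to the left of $i$, or only for $U$ lying to the right of $i$. These are the forward and time-reversed conditions of Hang and Steinwart (2017, Definition 2.5). Proposition 1 and Theorems 1 and 2 hold under either of them.

## 3 Bernstein-type Inequality

We use three assumptions.

**Assumption 1** If $f\in C(Z)$, then $e^f\in C(Z)$ and $\|e^f\|\le\|e^f\|_\infty\|f\|$.

**Assumption 2** The sample is indexed by a set $\Lambda\subset F\times\mathbb N^{d'}$ of $N\ge1$ sites, where $1\le d'\le d$ and $F\subset\mathbb N^{d-d'}$ has $m$ elements.

**Assumption 3** The function $h\in C(Z)$ satisfies $\|h\|_\infty\le A$ and $\|h\|\le B$, and for each $i\in\Lambda$ we have $Eh(Z_i)=0$ and $Eh(Z_i)^2\le\sigma^2$. Here $A,B,\sigma>0$.

Assumptions 1 and 3 are those of (1). Assumption 2 includes the boxes considered there, and every finite nonempty subset of $\mathbb N^d$ satisfies it with $d'=d$ and $m=1$. We write $S=\sum_{i\in\Lambda}h(Z_i)$.

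**Proposition 1** Suppose the process is $C$-mixing with any rate and Assumptions 1–3 hold. Let $t>0$, let $p$ be a positive integer and let $q\ge mp^{d'}$ be real. Put

$$
\theta=\frac{t^2}{2(\sigma^2+tA)},\qquad \varepsilon=C(p)\,\frac{A+B}{A}.
$$

Then

$$
\mathbb P\{|S|\ge Nt\}\le 2\exp\left(-\frac{N\theta}{q}\left(2-e^{\varepsilon/\theta}\right)\right). \tag{3}
$$

Moreover, if $N\varepsilon\le q$, then

$$
\mathbb P\{|S|\ge Nt\}\le 8\exp\left(-\frac{N\theta}{q}\right). \tag{4}
$$

Both theorems below are instances of (4).

### 3.1 Geometric $C$-mixing

**Theorem 1** Suppose the process is geometrically $C$-mixing of order $(\nu,b,\gamma)$ and Assumptions 1–3 hold. Let $\omega>1$ satisfy $(N/m)^{\omega-1}A/(A+B)\ge1$. Then, for every integer $p\ge\left(\frac\omega b\log_\nu\frac Nm\right)^{1/\gamma}$ and every $t>0$,

$$
\mathbb P\left\{\left|\frac1N\sum_{i\in\Lambda}h(Z_i)\right|\ge t\right\}\le 8\exp\left(-\frac{Nt^2}{2mp^{d'}(\sigma^2+tA)}\right). \tag{5}
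$$

The choice $p=\lceil L\rceil$ gives (1), with $8$ in place of $8m$ and with $1$ in place of $2^{d'-1}$ in the sample size condition. The time series case is $d=d'=m=1$.

The following parts of Yuan's proof are no longer needed.

1. *Slicing.* The original Step 1 reduces to $d=d'$ by a union bound over $m$ slices. Here $m$ only enters the number of residue classes.

2. *Block geometry.* The original Step 2 builds the blocks from quotients and remainders in each direction and estimates their sizes from both sides. Each block then has its own test function. We use one test function, and we only use that the class sizes add up to $N$. In particular, the lower bound on the side lengths in Yuan and Spindler (2022, Assumption 6) disappears.

3. *The sub-Gamma bound and the error product.* The original Step 3 sums a moment series for a range of $\lambda$, separates and bounds the product of the mixing errors, and finally selects $\lambda$. The single estimate (7) replaces these calculations.

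4. *Repetition.* The original argument is run again for time-reversed processes and for algebraic decay. Proposition 1 contains both cases.

The next result justifies our reading of (1). It is not used in the proof of Theorem 1.

**Proposition 2** Fix integers $1\le d'\le d$ and $1\le n_0\le p$, and put $m=n_0^{d-d'}$. Let $L\in(p-1,p]$, $c>0$ and $0<q'<mp^{d'}$. There are a geometrically $C$-mixing process, a box $\Lambda$ and a function $h$ satisfying the hypotheses of (1), with these values of $m$ and $L$, such that for some $t>0$

$$
\mathbb P\{|S|\ge Nt\}>c\exp\left(-\frac{Nt^2}{2q'(\sigma^2+tA)}\right). \tag{6}
$$

Thus $m\lceil L\rceil^{d'}$ cannot in general be replaced by a smaller number, whatever the prefactor.

**Remark 1** In common situations (4) also gives (1) without rounding. Suppose $L\ge1$, and take $p=\lfloor L\rfloor$ and $q=mL^{d'}$. Then

$$
N\varepsilon=\nu^{b(L^\gamma-p^\gamma)}\cdot\frac{A+B}{AN^{\omega-1}},
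$$

and the second factor is at most $1$. If $\gamma\le1$, the first factor is at most $\nu^b$, so (4) applies as soon as $mL^{d'}\ge\nu^b$. For arbitrary fixed $\nu,b,\gamma,\omega$, the first factor is $N^{o(1)}$. Hence (4) also applies for all large $N$ whenever $(A+B)/A=O(N^\alpha)$ with $\alpha<\omega-1$.

### 3.2 Algebraic $C$-mixing

**Theorem 2** Suppose the process is algebraically $C$-mixing of order $(b,\gamma)$ and Assumptions 1–3 hold. Then (5) holds for every $t>0$ and every integer

$$
p\ge\left(\frac{bN(A+B)}{mA}\right)^{1/(\gamma+d')}.
$$

For fixed $A,b,m$ and $B=N^\alpha$ with $\alpha\ge0$, the smallest such $p$ gives an effective sample size $N/(mp^{d'})$ of order $N^{1-(\alpha+1)d'/(\gamma+d')}$. This is the power of $N$ in Yuan's Theorem 2, although the constants take a different form.

## 4 Comments and Conclusions

With $\varepsilon=0$, our proof is the residue class argument for a field with a finite range of dependence. Passing to $C$-mixing adds one summand in (7) and a numerical check of the constant $8$.

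Inequality (3) has no condition on the sample size. If $C(r)\to0$ at any speed, choose $p$ with $\varepsilon\le\theta/3$. Since $e^{1/3}<3/2$, we get $\mathbb P\{|S|\ge Nt\}\le2\exp(-N\theta/(2mp^{d'}))$, where $p$ does not depend on $N$. For fixed $h$ and $t$, no logarithm is therefore lost. For sequences, Theorem 3.4 of Blanchard and Zadorozhnyi (2019) similarly leaves the spacing free.

## References

Abélès, B., Clerico, E., & Neu, G. (2024). Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977.

Blanchard, G., & Zadorozhnyi, O. (2019). Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli, 25*(4B), 3421–3458.

Hang, H., & Steinwart, I. (2017). A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *The Annals of Statistics, 45*(2), 708–743.

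Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms, 24*, 234–248.

Maume-Deschamps, V. (2006). Exponential inequalities and functional estimations for weak dependent data: applications to dynamical systems. *Stochastics and Dynamics, 6*(4), 535–560.

Pelekis, C., Ramon, J., & Wang, Y. (2015). Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204.

Yuan, Z. (n.d.). Some notes of inequalities under $C$-mixing conditions and their applications to variance estimation. Preprint, University of Hamburg.

Yuan, Z., & Spindler, M. (2022). An improved Bernstein-type inequality for C-mixing-type processes and its application to kernel smoothing. arXiv:2208.11481. (This record is also listed as Z. Yuan and H. Dette, *Exponential inequalities for some mixing processes and dynamic systems*. We have not seen that version.)

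## Supplementary

### Proof of Proposition 1

**Step 1** (One site)

Put $\lambda=t/(\sigma^2+tA)$ and $g=e^{\lambda h}$. Then

$$
\lambda A<1,\qquad \lambda t=2\theta,\qquad \tfrac12\lambda^2\sigma^2=\theta(1-\lambda A).
$$

Taylor's bound $e^y\le1+y+\frac12y^2e^{|y|}$ gives $Eg(Z_i)\le1+e^{\lambda A}\theta(1-\lambda A)$ for $i\in\Lambda$. Assumption 1 and $\lambda<1/A$ give $C(p)\|g\|_C\le C(p)e^{\lambda A}(1+\lambda B)\le e^{\lambda A}\varepsilon$. Add these bounds and apply $1+u\le e^u$ with $u=\varepsilon/\theta-\lambda A$:

$$
Eg(Z_i)+C(p)\|g\|_C\le1+\theta e^{\lambda A}\left(1+\frac\varepsilon\theta-\lambda A\right)\le1+\theta e^{\varepsilon/\theta}=:\kappa. \tag{7}
$$

**Step 2** (All sites)

Group the sites of $\Lambda$ by their coordinatewise residues modulo $p$. This gives classes $I_1,\dots,I_r$ with $r\le mp^{d'}\le q$. Distinct sites of one class are at distance at least $p$.

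Write $W_U=\prod_{u\in U}g(Z_u)$, with $W_\emptyset=1$. This variable is bounded and positive, so $\|W_U\|_{L^1(\mathbb P)}=EW_U$. If $U\cup\{i\}$ lies in one class and $i\notin U$, then (2) and (7) give

$$
E[W_U\,g(Z_i)]\le\big(Eg(Z_i)+C(p)\|g\|_C\big)EW_U\le\kappa\,EW_U.
$$

For $U=\emptyset$ the first inequality is trivial. Adding one site at a time yields $EW_{I_j}\le\kappa^{|I_j|}$. Under the forward or the time-reversed condition, add the sites in increasing or decreasing order, respectively.

Now apply Markov's inequality, and then Hölder's inequality with the $r$ weights $1/q$, whose sum is at most $1$:

$$
\mathbb P\{S\ge Nt\}\le e^{-\lambda Nt/q}\,E\prod_{j=1}^rW_{I_j}^{1/q}\le e^{-2N\theta/q}\prod_{j=1}^r(EW_{I_j})^{1/q}\le\left(\kappa e^{-2\theta}\right)^{N/q}.
$$

The same bound holds for $-h$. Since $\log\kappa\le\theta e^{\varepsilon/\theta}$, this proves (3).

**Step 3** (The constant 8)

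Suppose $N\varepsilon\le q$ and put $x=N\theta/q$, so that $\varepsilon/\theta\le1/x$. If $x\le2$, then (4) holds because $8e^{-2}>1$. If $x>2$, convexity of the exponential gives

$$
x\left(e^{\varepsilon/\theta}-1\right)\le x\left(e^{1/x}-1\right)\le2\left(\sqrt e-1\right)<1.3<\log4.
$$

The right side of (3) is then at most $2e^{-x+\log4}=8e^{-x}$. Q.E.D.

### Proof of Theorems 1 and 2

Take $q=mp^{d'}$. In Theorem 1 we have $C(p)\le(N/m)^{-\omega}$ and $(A+B)/A\le(N/m)^{\omega-1}$, so $N\varepsilon\le m\le q$. In Theorem 2 the condition on $p$ is a rearrangement of $N\varepsilon\le q$. In both cases (4) is (5). Q.E.D.

### Proof of Proposition 2

Let $Z=\{-1,1\}$ and $\|g\|=|g(1)-g(-1)|$. Assumption 1 follows from the mean value theorem. Take $h(z)=z$, so that $A=\sigma=1$ and $B=2$. Let $(\xi_j)_{j\in\mathbb N^d}$ be independent uniform signs, and put $Z_i=\xi_{\lceil i/p\rceil}$, with the ceiling taken in each coordinate.

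If $\rho(U,i)\ge p$, then $Z_i$ is independent of $\sigma(U)$. In every case $|g(Z_i)-Eg(Z_i)|=\|g\|/2$, so

$$
|\mathrm{Cov}(f,g(Z_i))|\le\tfrac12\|f\|_{L^1(\mathbb P)}\|g\|_C.
$$

Hence (2) holds for every rate with $C(p-1)\ge1/2$.

Let $q=mp^{d'}$ and $\Lambda=\{1,\dots,n_0\}^{d-d'}\times\{1,\dots,kp\}^{d'}$, so that $N=qk^{d'}$. Take $\omega=2$ and $\nu=e$. The sample size condition of (1) does not involve $b$ or $\gamma$, and it holds for all large $k$. For each such $k$, set $b=2L^{-\gamma}\log N$. Then $(\frac\omega b\log N)^{1/\gamma}=L$ and $C(r)=N^{-2(r/L)^\gamma}$. Since $p-1<L$, we can choose $\gamma$ so large that $C(p-1)\ge1/2$. All hypotheses of (1) now hold.

Because $n_0\le p$, the sum $S$ is $q$ times a sum of $k^{d'}$ independent signs. Fix $u>0$, put $t=uk^{-d'/2}$ and let $k\to\infty$. By the central limit theorem, the left side of (6) tends to $\mathbb P\{|G|\ge u\}$, where $G$ is standard normal. The right side tends to $c\exp(-qu^2/(2q'))$.

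Finally, $\log\mathbb P\{|G|\ge u\}\sim-u^2/2$ as $u\to\infty$, and $q/q'>1$. Choosing first $u$ and then $k$ large enough gives (6). Q.E.D.
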